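# A Short Proof of the Sigmoid Bound for Adaptive Concept Drift Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A drift test may choose its statistic after seeing the data, provided that its p-value is valid for all possible choices at once. Dries and Rückert stated four bounds of this kind. The bound behind their most successful test, which uses the sigmoid loss, rests on McDiarmid's inequality, symmetrization, the contraction principle and a Rademacher estimate. We prove a stronger bound without any of these steps. The sigmoid loss is exactly the error rate of a randomly perturbed linear classifier, and after this observation Hoeffding's lemma, Jensen's inequality and Markov's inequality suffice. We also give short proofs of the margin bound and the zero-one bound by known methods. The fourth bound, for the stepwise linear loss, is false. We give a counterexample and a valid replacement.

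## 1 Introduction

One way to decide whether a data stream has drifted is to train a classifier to tell recent examples from older ones. If its average loss differs greatly between the two samples, one suspects a change of distribution. However, the classifier was fitted to these very samples, so some difference appears even without drift. To obtain a p-value, one has to bound the difference for all admissible classifiers simultaneously.

Dries and Rückert [9] do this for linear classifiers and four statistics. They do not single out one of their four theorems. We take Theorem 3.3, on the sigmoid loss, as the main one, because it supports the test that performs best in their experiments and its proof needs the most machinery. Our contribution is a short proof of this theorem that never estimates an expected supremum. It shows that a large statistic for any weight vector forces one fixed nonnegative random variable to be large, and then applies Markov's inequality to that variable. We settle the other three statements as well.

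Section 2 reviews earlier work. Section 3 states the bounds, numbered as in [9], and Section 4 compares the new proof with the established one. Section 5 concludes, and the Appendix contains all proofs. The main proof, in Section 6.3, can be read directly after the two lemmas that open the Appendix.

## 2 Related Work

Uniform bounds for Lipschitz losses are usually proved through Rademacher complexity, see Bartlett and Mendelson [4]. The simplest earlier proof of the sigmoid bound that we know is this argument, with the contraction step done by the induction of Meir and Zhang [17]. Current texts still treat such losses by contraction [2].

A second line of work is the PAC-Bayesian method of McAllester [16] and Catoni [6]. Closest to our proof is the observation of Langford and Shawe-Taylor [14] that a linear classifier with Gaussian weights has the *probit* loss as its error rate. Germain *et al.* [11] build learning algorithms on this identity, and Biggs and Guedj [5] use it for networks with erf activations. Catoni and Giulini [7] use Gaussian perturbations to obtain dimension-free uniform bounds.

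Other losses have required additional work. Germain *et al.* [10] expand the loss in a power series. Nakakita [18] and Lemire Paquin *et al.* [15] smooth the loss by a Gaussian and control the remainder by Rademacher complexity. We avoid a remainder by randomizing the scale of the Gaussian. This relies on the fact that the logistic distribution is a normal scale mixture, due to Andrews and Mallows [1], see also [3, 19]. Both ingredients are thus known. We have not found them combined to prove a uniform bound for the sigmoid loss.

We claim no new method for the other two valid bounds. Our proof of Theorem 3.1 is the two-sample form of the sub-Gaussian argument presented, for instance, by Hellström and Durisi [12]. Our proof of Theorem 3.2 combines the double sample argument of Vapnik and Chervonenkis [20] with Schläfli's recurrence, see Cover [8].

## 3 Bounds for Concept Drift Detection

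We are given samples $\overline X=(\overline x_1,\dots,\overline x_{\overline n})$ and $\underline X=(\underline x_1,\dots,\underline x_{\underline n})$ in $\mathbb R^m$. All bounds refer to the null hypothesis that the examples are independent and identically distributed. For a function $h$, write

$$\Delta(h):=\frac1{\overline n}\sum_{i=1}^{\overline n}h(\overline x_i)-\frac1{\underline n}\sum_{i=1}^{\underline n}h(\underline x_i),\qquad n':=\frac{\overline n\,\underline n}{\overline n+\underline n}.$$

We always bound the probability that *some* weight vector $w$ has a large statistic. This covers every rule for choosing $w$ from the data.

### 3.1 The Margin Test

Let $D(w):=\Delta(x\mapsto w^Tx)$, where $w$ ranges over the probability vectors in $\mathbb R^m$. Let $\mathrm{KL}(w\|v):=\sum_jw_j\ln(w_j/v_j)$.

**Theorem 3.1** *Suppose that $\|x\|_\infty\le1$ for all examples, and let $v$ be a probability vector independent of the samples. For all $t,\kappa\ge0$,*

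$$\Pr\big[\exists w:\ \mathrm{KL}(w\|v)\le\kappa,\ D(w)\ge t\big]\le e^{\kappa-n't^2/2}.\tag{1}$$

*If $n'>2$, then for all $\delta>0$,*

$$\Pr\Big[\exists w:\ \sqrt{n'/2}\;e^{-(n'/2-1)D(w)^2+\mathrm{KL}(w\|v)}\le\delta\Big]\le\delta.\tag{2}$$

The bound in [9] is $n'e^{-(n'/2-1)t^2+\mathrm{KL}(w\|v)}$, which is itself random when $w$ depends on the data. One can read it with a fixed limit on the divergence or, as the proof in [9] does, as a p-value valid for all $w$. Inequalities (1) and (2) strengthen these two readings.

The condition $\|x\|_\infty\le1$ is used in that proof without being stated. For $1\le n'\le2$ the original bound is at least one. For $n'<1$ it fails at $t=0$ and $w=v$ when the data are constant.

### 3.2 The Three Error Rate Tests

From now on $\overline n=\underline n=n$, so that $n'=n/2$. For a parameter $p>0$, the zero-one, sigmoid and stepwise linear losses are

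$$l_z(u):=\mathbf I[u<0],\qquad l_s(u):=\frac1{1+e^{pu}},\qquad l_l(u):=\min\Big\{1,\max\Big\{0,\frac12-\frac{pu}4\Big\}\Big\}.$$

Let $E_z(w):=\Delta(x\mapsto l_z(w^Tx))$, and define $E_s$ and $E_l$ in the same way. Put $S_d(n):=\sum_{i=0}^d\binom ni$.

**Theorem 3.2** *For all $t\ge0$,*

$$\Pr[\exists w\in\mathbb R^m:\ E_z(w)\ge t]\le S_m(n)\,e^{-nt^2/4}.$$

This implies the bound $2S_{m+1}(n)e^{-nt^2/8}$ of [9]. Next comes the main theorem.

**Theorem 3.3** *Let $R>0$ and suppose that $\|x\|_2\le R$ for all examples. For all $t\ge0$,*

$$\Pr\big[\exists w:\ \|w\|_2\le1,\ E_s(w)\ge t\big]\le e^{p^2R^2-nt^2}.\tag{3}$$

*In particular, if $\|x\|_\infty\le1$ for all examples and $t\ge p\sqrt{m/n}$, then*

$$\Pr\big[\exists w:\ \|w\|_1\le1,\ E_s(w)\ge t\big]\le e^{-(t-p\sqrt{m/n})^2n}.\tag{4}$$

Inequality (4) is Theorem 3.3 of [9]. The condition on $t$ is implicit there, since McDiarmid's inequality requires a nonnegative deviation. It cannot be dropped, because at $t=0$ the choice $w=0$ makes the left side equal to one.

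For the stepwise linear loss, [9] claims the bound $4me^{-nt^2/2}$ for all $w\in\mathbb R^m$. This fails even under the norm constraints of (4), and for the value $p=100$ that appears in the experiments of [9].

**Theorem 3.4** *For $p=100$, $m=800$ and $n=30$, there is a distribution on $[-1,1]^m$ with*

$$\Pr[\exists w:\ \|w\|_1\le1,\ E_l(w)\ge1]>4me^{-n/2}.$$

*On the other hand, for every distribution, all $p,m,n$ and all $t\ge0$,*

$$\Pr[\exists w\in\mathbb R^m:\ E_l(w)\ge t]\le S_{m+1}(n)\,e^{-nt^2/4}.$$

The original argument breaks down at its equation (13) and the sentences after it. Clipping a polytope to a cube is not the same as intersecting it with the cube, and either operation can increase the number of extreme points.

## 4 Comparison

We consider two questions about the proof of Theorem 3.3.

1. Which parts of the established proof become unnecessary?
2. How do the resulting bounds compare?

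### 4.1 Ingredients

Both proofs ultimately use Hoeffding's lemma, Jensen's inequality and Markov's inequality. Table 1 lists what each needs beyond them.

| Task | Rademacher proof [4, 9, 17] | Section 6.3 |
|---|---|---|
| Concentration of the supremum | McDiarmid's martingale argument | not needed |
| Passage to random signs | symmetrization | not needed |
| Treatment of the sigmoid | contraction principle | a one-dimensional identity, (6) |
| Complexity term | Rademacher average of a norm ball | divergence of two Gaussians, and $\mathbf E[1/V]\le2$ |

Table 1: Ingredients of the two proofs.

The identity (6) involves neither samples nor weight vectors, and we verify it in one line. Concentration is used only for a sum of independent variables.

### 4.2 Strength

At level $\delta$, the rejection thresholds given by (4) and by (3) with $R=\sqrt m$ are, respectively,

$$\frac{p\sqrt m+\sqrt{\ln(1/\delta)}}{\sqrt n}\qquad\text{and}\qquad\sqrt{\frac{p^2m+\ln(1/\delta)}{n}}.$$

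The second is smaller, and it holds on the Euclidean unit ball, which contains the 1-norm unit ball.

The Rademacher method keeps two advantages that go beyond the theorem of [9]. It applies to every bounded Lipschitz loss, and under the 1-norm constraint it can be refined to replace $\sqrt m$ by a multiple of $\sqrt{\ln(2m)}$. Our argument gives neither extension.

## 5 Conclusion

The sigmoid bound follows from an exact representation of the loss and a single exponential moment, and it comes out stronger than originally stated. The margin and zero-one bounds also have short proofs with improved constants. The stepwise linear bound of [9] should not be used to compute p-values, and Theorem 3.4 provides a substitute.

## 6 Appendix: Proofs

We need two elementary facts.

**Lemma 6.1 (Hoeffding [13])** *If $Y$ takes values in an interval of length $b$, then $\mathbf E\,e^{\lambda(Y-\mathbf EY)}\le e^{\lambda^2b^2/8}$ for all real $\lambda$.*

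Let $h$ be a fixed function with values in an interval of length $b$. Subtracting its mean does not change $\Delta(h)$. Multiplying the bounds for the independent summands therefore gives

$$\mathbf E\,e^{\lambda\Delta(h)}\le e^{\lambda^2b^2/(8n')}.\tag{5}$$

The second fact is the easy half of the Donsker–Varadhan formula.

**Lemma 6.2** *Let $\rho$ and $\pi$ be probability measures, where $\rho$ has density $r$ with respect to $\pi$, and put $\mathrm{KL}(\rho\|\pi):=\mathbf E_\rho\ln r$. For every bounded measurable $g$,*

$$\mathbf E_\rho\,g\le \mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^g.$$

Indeed, Jensen's inequality gives $\mathbf E_\rho\ln(e^g/r)\le\ln\mathbf E_\rho[e^g/r]\le\ln\mathbf E_\pi e^g$.

### 6.1 Proof of Theorem 3.1

Condition on $v$. Only vectors $w$ with finite divergence matter. Let $\Delta_j$ be the value of $\Delta$ on the $j$th coordinate function, so that $D(w)=\sum_jw_j\Delta_j$.

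For (1), put $Z:=\sum_jv_je^{n't\Delta_j}$. By (5) with $b=2$, we have $\mathbf EZ\le e^{n't^2/2}$. Lemma 6.2 gives $n'tD(w)\le\mathrm{KL}(w\|v)+\ln Z$ for all $w$. The event in (1) thus implies $Z\ge e^{n't^2-\kappa}$, and Markov's inequality proves (1).

For (2), put $\beta:=n'/2-1$ and $Z':=\sum_jv_je^{\beta\Delta_j^2}$. With an independent standard normal variable $N$, inequality (5) yields

$$\mathbf E\,e^{\beta\Delta_j^2}=\mathbf E\,e^{\sqrt{2\beta}N\Delta_j}\le\mathbf E\,e^{\beta N^2/n'}=(1-2\beta/n')^{-1/2}=\sqrt{n'/2}.$$

Hence $\mathbf EZ'\le\sqrt{n'/2}$. By convexity and Lemma 6.2,

$$\beta D(w)^2\le\sum_jw_j\beta\Delta_j^2\le\mathrm{KL}(w\|v)+\ln Z'.$$

The event in (2) thus implies $Z'\ge\sqrt{n'/2}/\delta$, which has probability at most $\delta$. ∎

### 6.2 Proof of Theorem 3.2

Let $C(k,d)$ be the largest possible number of patterns $(l_z(w^Ty_i))_{i\le k}$ on $k$ points, as $w$ ranges over a subspace of dimension $d$. Suppose that a pattern on the first $k-1$ points extends to $y_k$ in both ways. The segment between two witnesses then contains a vector orthogonal to $y_k$ with the same pattern on the first $k-1$ points. Such vectors lie in a subspace of dimension $d-1$. Hence

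$$C(k,d)\le C(k-1,d)+C(k-1,d-1).$$

Since $C(0,d)=C(k,0)=1$, Pascal's rule gives $C(k,d)\le S_d(k)$.

Now exchange each pair $\overline x_i,\underline x_i$ independently with probability $1/2$. This preserves the distribution of the samples. Condition on the data before the exchange. For each of the at most $S_m(2n)$ patterns, the statistic is an average of $n$ independent centered variables in $[-1,1]$. By Lemma 6.1 and Markov's inequality, it reaches $t$ with probability at most $e^{-nt^2/2}$. The probability $P$ in the theorem therefore satisfies

$$P^2\le P\le S_m(2n)\,e^{-nt^2/2}\le S_m(n)^2e^{-nt^2/2}.$$

The last step holds because a subset of $2n$ points is determined by its parts in the two halves. Taking square roots completes the proof. ∎

### 6.3 Proof of Theorem 3.3

*The scale mixture* [1, 3]. Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, put $V:=\sum_{k\ge1}2\xi_k/k^2$, and let $N$ be an independent standard normal variable. Euler's product $\Gamma(1+z)=\prod_{k\ge1}\frac{(1+1/k)^z}{1+z/k}$ gives, for real $s$,

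$$\mathbf E\,e^{is\sqrt VN}=\mathbf E\,e^{-s^2V/2}=\prod_{k\ge1}\frac1{1+s^2/k^2}=\Gamma(1+is)\Gamma(1-is)=\mathbf E\,e^{is\ln(\xi_1/\xi_2)}.$$

So $\sqrt VN$ is distributed as $\ln(\xi_1/\xi_2)$, and

$$\Pr[\,pu+\sqrt VN<0\,]=\Pr[\xi_2>e^{pu}\xi_1]=l_s(u).\tag{6}$$

Moreover, $V\ge(\xi_1+\xi_2)/2$, and $\xi_1+\xi_2$ has density $ye^{-y}$ on $y>0$. Therefore $\mathbf E[1/V]\le2$.

*The sigmoid loss as an error rate.* Extend each example to the unit vector

$$\tilde x:=\frac1R\Big(x,\sqrt{R^2-\|x\|_2^2}\Big)\in\mathbb R^{m+1},$$

and let $h_\theta(x):=l_z(\theta^T\tilde x)$ for $\theta\in\mathbb R^{m+1}$. Let $G$ be a standard normal vector in $\mathbb R^{m+1}$, with $G$, $V$ and the samples independent. For a weight vector $w$, put $\mu:=pRV^{-1/2}(w,0)$. Then $(\mu+G)^T\tilde x=pw^Tx/\sqrt V+G^T\tilde x$, and $G^T\tilde x$ is standard normal. By (6),

$$l_s(w^Tx)=\mathbf E_V\mathbf E_G\,h_{\mu+G}(x).\tag{7}$$

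*The tail bound.* Define

$$Z:=\mathbf E_G\,e^{2nt\,\Delta(h_G)}.$$

This is a function of the samples alone and does not depend on $w$. By (5) with $b=1$ and $n'=n/2$, we have $\mathbf EZ\le e^{nt^2}$.

Fix the samples and any $w$ with $\|w\|_2\le1$. Given $V$, the law of $\mu+G$ has density $\theta\mapsto e^{\mu^T\theta-\|\mu\|_2^2/2}$ with respect to the law of $G$, so the divergence is $\|\mu\|_2^2/2$. By (7), the linearity of $\Delta$ and Lemma 6.2,

$$2nt\,E_s(w)=\mathbf E_V\mathbf E_G\big[2nt\,\Delta(h_{\mu+G})\big]\le\mathbf E_V\frac{\|\mu\|_2^2}2+\ln Z\le p^2R^2+\ln Z.$$

If some such $w$ has $E_s(w)\ge t$, then $Z\ge e^{2nt^2-p^2R^2}$. By Markov's inequality, this has probability at most $e^{p^2R^2-nt^2}$, which is (3).

For (4), take $R=\sqrt m$ and use $\|w\|_2\le\|w\|_1$. With $a:=p\sqrt{m/n}\le t$, the exponent in (3) is $-n(t^2-a^2)\le-n(t-a)^2$. ∎

### 6.4 Proof of Theorem 3.4

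Index the $800$ features by pairs $(j,s)$ with $j\in\{1,\dots,50\}$ and $s\in\{-1,1\}^4$. For $j\le50$ and $i\le4$, let $y_{j,i}$ be the point whose feature $(j',s)$ equals $s_i$ if $j'=j$ and zero otherwise. Draw the examples uniformly from these $200$ points.

Given any sign vectors $s^1,\dots,s^{50}\in\{-1,1\}^4$, put weight $1/50$ on each feature $(j,s^j)$. Then $\|w\|_1=1$ and $w^Ty_{j,i}=s^j_i/50=2s_i^j/p$. Hence every assignment of losses $0$ and $1$ to the $200$ points is realized by an admissible $w$. In particular, some such $w$ has $E_l(w)=1$ whenever the two samples have no point in common. Since $\overline X$ contains at most $30$ distinct points, this happens with probability at least

$$(170/200)^{30}>0.007,\qquad\text{whereas}\qquad4me^{-n/2}=3200\,e^{-15}<0.001.$$

For the second claim, note that $l_l(u)=\mathbf E\,l_z(u-U)$ with $U$ uniform on $[-2/p,2/p]$. If $E_l(w)\ge t$, then some threshold $c$ therefore satisfies $\Delta(x\mapsto l_z(w^Tx-c))\ge t$. The claim follows from Theorem 3.2, applied to the examples $(x,1)\in\mathbb R^{m+1}$. ∎

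## References

[1] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B*, 36(1):99–102, 1974.

[2] A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[3] O. Barndorff-Nielsen, J. Kent, and M. Sørensen. Normal variance-mean mixtures and z distributions. *International Statistical Review*, 50(2):145–159, 1982.

[4] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[5] F. Biggs and B. Guedj. Non-vacuous generalisation bounds for shallow neural networks. In *International Conference on Machine Learning*, 2022. arXiv:2202.01627.

[6] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

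[7] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

[8] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14(3):326–334, 1965.

[9] A. Dries and U. Rückert. Adaptive concept drift detection. *Statistical Analysis and Data Mining*, 2(5–6):311–327, 2009.

[10] P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. A PAC-Bayes risk bound for general loss functions. In *Advances in Neural Information Processing Systems 19*, pages 449–456, 2006.

[11] P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. PAC-Bayesian learning of linear classifiers. In *International Conference on Machine Learning*, 2009.

[12] F. Hellström and G. Durisi. Generalization bounds via information density and conditional information density. arXiv:2005.08044, 2020.

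[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[14] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems 15*, 2002.

[15] A. Lemire Paquin, B. Chaib-Draa, and P. Giguère. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

[16] D. A. McAllester. PAC-Bayesian model averaging. In *Conference on Computational Learning Theory*, 1999.

[17] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[18] S. Nakakita. Dimension-free uniform concentration bound for logistic regression. arXiv:2405.18055, 2024.

[19] L. A. Stefanski. A normal scale mixture representation of the logistic distribution. *Statistics & Probability Letters*, 11(1):69–70, 1991.

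[20] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.
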